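# Learning Monotone Formulas of Bounded Adhesion Using Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A formula has *adhesion* at most $k$ if each of its subformulas shares at most $k$ variables with the rest of the formula. Hellerstein and Karpinski proved that monotone read-once formulas, which are those of adhesion 0, can be learned exactly in polynomial time from membership queries [HK]. Angluin showed that monotone formulas reading each variable at most twice can require exponentially many queries [A]. We prove that, for every fixed $k$, monotone formulas of adhesion $k$ can be learned exactly from membership queries alone, in deterministic time $n^{O(k)}$. The depth, the fan-in, the number of repeated variables and the number of their occurrences are unrestricted. The exponent is optimal up to a constant factor. The result fails if a part of the computation may pass on two computed bits instead of one, even if it shares no variables. The main step is to show that, for these formulas, membership queries can simulate Valiant's relevant possibility oracle [V] on sets of bounded size. We also obtain a polynomial time equivalence test for monotone formulas of bounded adhesion.

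## 1. Introduction

Let $F$ be a monotone formula on a set $V$ of $n$ variables, that is, a rooted tree with AND and OR gates of any fan-in, and with variables or constants at the leaves. For a node $v$, let $F_v$ be the subformula rooted at $v$, and let $X_v$ be the set of its variables. A variable of $X_v$ is *shared* if it also occurs outside $F_v$, and *inner* otherwise. We write $B_v$ for the set of shared variables and $I_v$ for the set of inner ones. The *adhesion* of $F$ is $\max_v |B_v|$. The word is borrowed from tree decompositions. Each node gives a simple nondisjoint decomposition in the sense of switching theory [C].

Adhesion 0 means read-once. Monotone $k$-DNF and $k$-CNF formulas have adhesion at most $k$, as do formulas with at most $k$ repeated variables. So does every chain
$$F_i=p_i\vee(q_i\wedge F_{i-1}),\qquad F_0=1,$$
in which $p_i$ and $q_i$ are arbitrary monotone formulas in $x_i,\dots,x_{i+k-1}$. Such a chain can have linear depth and repeat every variable.

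How much may the parts of a formula share before membership queries stop working? Hellerstein and Karpinski learned monotone read-once formulas with $O(n^3)$ queries [HK], and this was later reduced to $O(n^2)$ [AHK]. Several extensions keep each variable in a single place and enlarge the structure around it. They include threshold gates [BHHK], switching networks [RS] and, with equivalence queries, gates of bounded fan-in [BHH]. Algorithms that allow repetition either treat restricted DNF formulas [ABM], or have a cost that grows with the combined DNF and CNF size [BI, DMP]. That size is exponential already for read-once formulas. A survey of the model is given in [B]. We know of no earlier polynomial bound on the number of membership queries for adhesion $k$, for any $k\ge1$.

In this paper we show that the complexity of the problem is $n^{\Theta(k)}$. Throughout, $k\ge 1$ is fixed and known to the learner. The notation $n^{O(k)}$ hides an absolute constant in the exponent and a factor depending only on $k$. The learner is told nothing about the tree. It outputs a monotone circuit equal to the target on every input.

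In Section 2 we record two lower bounds. In Section 4 we use membership queries to decide whether a given small set of variables lies in a minterm. This is the *relevant possibility* query of [V]. For read-once formulas, the answers on pairs determine the formula [G, KLNSW, HK]. That is no longer so here, and a minterm and a maxterm may have many variables in common. In Section 5 we apply the queries to polynomially many restrictions of the target, and assemble a circuit from these restrictions.

## 2. Lower Bounds

A counting argument shows that the exponent must grow linearly with $k$.

**Theorem 1:** Learning monotone formulas of adhesion at most $k$ requires $\binom nk$ membership queries in the worst case.

**Proof:** Each family of $k$-element subsets of $V$ gives a DNF of adhesion at most $k$, and distinct families give distinct functions. Each query supplies one bit. □

A subformula passes one computed bit to the rest of the formula. Angluin's example shows that a second computed bit cannot be allowed.

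**Theorem 2 [A]:** Let $p_0=0$, $q_0=1$, and
$$p_i=p_{i-1}\vee(x_i\wedge y_i),\qquad q_i=q_{i-1}\wedge t_i,$$
where each $t_i\in\{x_i,y_i\}$ is unknown. Learning $p_m\vee q_m$ requires $2^m-1$ membership queries.

**Proof:** Answer 1 exactly when the query sets some pair $x_i,y_i$ to 1. Each answer excludes at most one of the $2^m$ targets. □

In this circuit the first $i$ stages share no variable with the later stages, and pass on only $p_i$ and $q_i$. Written as a DNF, it is read-twice and has adhesion $m$.

## 3. Preliminaries

We identify an assignment with the set of variables that it sets to 1. Let $g$ be a monotone function. A set $T$ *blocks* $g$ if $g(V-T)=0$. A *minterm* is a minimal set $S$ with $g(S)=1$, and a *maxterm* is a minimal blocking set. Every minterm meets every maxterm. A variable is *relevant* if $g$ depends on it. A variable $z$ is *critical* in $A$ if $g(A)=1$ and $g(A-z)=0$. It is then critical in every subset of $A$ on which $g$ is 1.

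For a partial assignment $\sigma$, we write $\sigma^1$ for the set of variables that it sets to 1, and $g|\sigma$ for the restriction of $g$. When we work with $g|\sigma$, the fixed variables are ignored in all sets. The union of consistent partial assignments is written $\sigma\delta$.

A function has adhesion at most $k$ if it has a monotone formula of adhesion at most $k$. This class is closed under restriction, and under duality, which exchanges AND with OR and minterms with maxterms. An oracle for a function gives oracles for its restrictions and their duals. Hence every procedure below may be applied to these as well.

We use the procedures of [HK]. If $g(W)=1$, then $\mathrm{Findmin}_g(W)$ scans the variables of $W$ and deletes each one whose deletion leaves the value 1. Unless stated otherwise, the scan follows one fixed order of $V$. The result is a minterm. Its characteristic vector is the lexicographically least among the subsets of $W$ on which $g$ is 1. Dually, $\mathrm{Findmax}_g(W)$ returns the lexicographically least blocking subset of $W$. For $z$ critical in $A$, and for $w$ in a maxterm $T$, put
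$$\mathrm{Max}_g(A,z)=\mathrm{Findmax}_g((V-A)\cup\{z\}),\qquad \mathrm{Min}_g(T,w)=\mathrm{Findmin}_g((V-T)\cup\{w\}).$$
The first is a maxterm meeting $A$ exactly in $z$. The second is a minterm meeting $T$ exactly in $w$.

From now on, $f$ is the target, and $F$ is a formula for $f$ of adhesion at most $k$. Two queries decide whether $f$ is constant, and we assume that it is not. If $c$ is a child of $v$, then $I_c\subseteq I_v$, and $I_c$ is disjoint from $X_{c'}$ for every other child $c'$.

Let $G_v(b,A)$ be the value of $F$ on $A$ when node $v$ is replaced by the constant $b$. This function is monotone and does not depend on $I_v$, and
$$f(A)=G_v(F_v(A),A).$$
If $\gamma$ is an assignment to $B_v$, we call $(v,\gamma)$ *live* when $f|\gamma$ depends on a variable of $I_v$. The following facts are standard properties of modules (cf. [BE]).

**Proposition 1:** Let $\gamma$ be an assignment to $B_v$, and let $\Phi=F_v|\gamma$.

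(a) If $z\in I_v$ is critical in $A$ for $f$, then $F_v(A)=G_v(1,A)=1$ and $F_v(A-z)=G_v(0,A)=0$.

(b) If a minterm (maxterm) of $f|\gamma$ meets $I_v$, its part in $I_v$ is a minterm (maxterm) of $\Phi$. So a minterm and a maxterm of $f|\gamma$ that both meet $I_v$ meet each other in $I_v$.

(c) If $(v,\gamma)$ is live and $\varepsilon$ fixes only variables of $I_v$, then $f|\gamma\varepsilon$ and $\Phi|\varepsilon$ depend on the same variables of $I_v$.

**Proof:** A variable of $I_v$ can affect $f$ only through $F_v$. This gives (a), and (b) follows from (a) and its dual. If $(v,\gamma)$ is live, some assignment outside $I_v$ turns $f|\gamma$ into $\Phi$. This gives (c). □

Part (b) applies to a minterm $S$ of $f$, by taking for $\gamma$ the assignment that $S$ gives to $B_v$. In particular, if $v$ is an OR gate, then $S\cap I_v\subseteq X_c$ for some child $c$.

The *minterm graph* of $g$ has the relevant variables as vertices, two being adjacent if they lie in a common minterm. The *maxterm graph* is defined dually. Suppose the minterm graph has components $Z_1,\dots,Z_q$, with $q\ge2$. Then $g$ is the OR of the $q$ restrictions that set everything outside $Z_i$ to 0. In this case the maxterm graph is connected, since any two variables from different components lie in a common maxterm. Dually, a disconnected maxterm graph splits $g$ as an AND.

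As in [KLNSW], we split repeatedly. We stop at functions for which both graphs are connected, and call these the *atoms* of $g$. Thus a nonconstant $g$ is a read-once formula in its atoms. A constant has no atoms. We represent an atom by a restriction that leaves exactly its relevant variables free.

**Proposition 2:**

(a) If a nonconstant function is the OR, or the AND, of monotone functions $g_1,g_2$ on disjoint sets of variables, then its atoms are those of $g_1$ together with those of $g_2$.

(b) Let $g=\Phi|\tau$ be an atom of a monotone function $\Phi$. Let $\tau'$ be any part of $\tau$, and let $\delta$ fix some variables of $g$. Then every atom of $g|\delta$ is an atom of $\Phi|\tau'\delta$.

**Proof:** In the OR case of (a), the components of the minterm graph are those of $g_1$ and those of $g_2$. The AND case is dual.

For (b), assume that $g|\delta$ is nonconstant. Write $\Phi$ as a read-once formula in its atoms, and follow the path from $g$ to the root. Under $\tau$, each side input to this path is 0 at an OR gate and 1 at an AND gate, since $\Phi|\tau$ is nonconstant. So under $\tau'$ no side input is the opposite constant. Every node on the path is therefore nonconstant under $\tau'\delta$, and (a) applies at each step. □

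We shall also need the sunflower lemma.

**Lemma 1 [ER]:** Among more than $k!(r-1)^k$ distinct sets of size at most $k$, there are $r$ sets whose pairwise intersections all equal one set $K$.

The parts of these $r$ sets outside $K$ are called *petals*.

## 4. Simulating a Relevant Possibility Oracle

Given a set $Y$ of $t\ge1$ variables, we want to find a minterm containing $Y$, or to report that there is none. We do this by changing an assignment inside one subformula at a time. The difficulty is that we do not know which variables belong to the subformula.

### 4.1. Exposing a subformula

The following procedure lists $n^{O(k)}$ partial assignments. One of them will separate the desired subformula from everything else.

```
Expose(A)
  for each z critical in A, each C ⊆ V - {z} with |C| ≤ k,
      and each X ⊆ V with |X| ≤ 2k+2 do {
    γ := the assignment that A gives to C;   g := f|γ
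    S := Findmin_g(A);   T := Max_g(A,z)
    P := {w ∈ S : Max_g(S,w) misses X}
    N := {w ∈ T : Min_g(T,w) misses X}
    output γ extended by setting P to 1
    output γ extended by setting N to 0
  }
```

**Lemma 2:** Suppose $A$ has a critical variable in $I_v$. Let $\gamma$ be the assignment that $A$ gives to $B_v$, and let $\Phi=F_v|\gamma$. Then Expose$(A)$ outputs an extension $\sigma$ of $\gamma$ that agrees with $A$, fixes no variable of $I_v$, and satisfies
$$f|\sigma=\Phi\vee H\qquad\text{or}\qquad f|\sigma=\Phi\wedge H,$$
where $H$ is monotone and does not depend on $I_v$. The first form is obtained whenever $v$ is an OR gate with at least two children that are nonconstant under $\gamma$.

**Proof:** Take $z\in I_v$ and $C=B_v$. Both $S$ and $T$ contain $z$, and $\Phi$ is nonconstant. Descend from $v$ as long as the current node has exactly one child that is nonconstant under $\gamma$. We reach a node $u$ with $F_u|\gamma=\Phi$, which is either a leaf or a gate with two nonconstant children $c_1,c_2$.

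Suppose $u$ is a leaf or an OR gate. We find a set $X$ for which $P=S-I_v$. This suffices, because $G_v(1,\gamma^1\cup P)=1$, so setting $P$ to 1 gives the first form.

If $u$ is a leaf, it is labelled $z$, and $X=\{z\}$ works. Let $u$ be an OR gate. For $c\in\{c_1,c_2\}$, let $\psi_c$ be $F_c|\gamma$ with the variables of $B_c-B_v$ set to 1. This is a function of $I_c$, and it is not identically 0. If it is not identically 1, choose a variable $y_c$ in its lexicographically least blocking set. Let $X$ consist of $(B_{c_1}\cup B_{c_2})-B_v$ and the chosen variables. Then $X\subseteq I_v$ and $|X|\le 2k+2$.

Let $w\in S$ and $T'=\mathrm{Max}_g(S,w)$. If $T'$ meets $X$, then $S$ and $T'$ meet in $I_v$ by Proposition 1(b). Hence $w\in I_v$.

Conversely, let $w\in I_v$. The minterm $S\cap I_v$ of $\Phi$ is contained in the variables of one child of $u$. So $S$ misses $I_c$ for some $c\in\{c_1,c_2\}$. By Proposition 1(b), $T'$ blocks $\Phi$, and therefore blocks $F_c|\gamma$. If $T'$ meets $B_c$, it meets $X$. Otherwise $T'\cap I_c$ blocks $\psi_c$. Replacing this part by any other subset of $I_c$ that blocks $\psi_c$ gives a set that blocks $g$ and lies in $(V-S)\cup\{w\}$. Since $T'$ is lexicographically least, $T'\cap I_c$ is the lexicographically least blocking set of $\psi_c$. So $y_c\in T'$, and again $T'$ meets $X$. This proves $P=S-I_v$.

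If $u$ is an AND gate, the dual argument gives $N=T-I_v$. This set is disjoint from $A$, and setting it to 0 gives the second form. □

### 4.2. The search

A *key* is a pair $(\delta,Z)$, where $\delta$ fixes at most $3kt$ variables and $Z$ is a set of at most $t$ variables. A set $A$ with $f(A)=1$ *realizes* the key if it agrees with $\delta$ and all variables of $Z$ are critical in it. The instruction Offer$(A)$ adds $A$ to LIST if $A$ realizes a key that no member of LIST realizes.

**Algorithm 1:**

```
1. LIST := {Findmin_f(V)}
2. repeat until LIST does not change:
     for each A ∈ LIST, each σ output by Expose(A), and each δ
         that fixes at most 3kt variables and is consistent with σ do {
       h := f|σδ
2a.    if h is not identically 0 then {
         Q := Findmin_h(V), scanning the variables outside A first
         Offer(σ¹ ∪ δ¹ ∪ Q) }
2b.    if h is not constant then {
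         T := Findmax_h(V)
         for each w ∈ T do { Q := Min_h(T,w);  Offer(σ¹ ∪ δ¹ ∪ Q) } }
     }
3. for each A ∈ LIST and each D ⊆ V with |D| ≤ 2kt do {
     δ := the assignment that A gives to D
     A° := δ¹ ∪ Findmin_{f|δ}(A)              /minimize outside D/
     if all variables of Y are critical in A° then return Findmin_f(A°)
   }
4. return "no minterm contains Y"
```

Any set returned in Step 3 is a minterm containing $Y$. It remains to show that Step 4 is never reached wrongly.

**Lemma 3:** If some minterm $S$ of $f$ contains $Y$, then Algorithm 1 returns in Step 3.

**Proof:** Call a node $v$ *used* if $S$ meets $I_v$. A used node has value 1 on $S$, its ancestors are used, and an OR gate has at most one used child.

For each $y\in Y$, choose a lowest node $v_y$ that is used and has value 0 on $S-y$. The root has both properties, so $v_y$ exists. If $v_y$ is a gate, it has a child $c_y$ with value 1 on $S$ and value 0 on $S-y$. This child is not used. Let $D$ be the union of all the sets $B_{v_y}$ and $B_{c_y}$. Then $|D|\le 2kt$.

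*Claim: Some member of the final LIST agrees with $S$ on $D$ and has a critical variable in every $I_{v_y}$.*

We first show that such a set $A$ succeeds in Step 3. The critical variables of $A$ stay critical in $A^\circ$. Fix $y\in Y$ and put $v=v_y$. If $v$ is a leaf, then $I_v=\{y\}$, so $y$ is critical. Otherwise let $u=c_y$ if $v$ is an AND gate, and $u=v$ if $v$ is an OR gate. Since $c_y$ is not used, $F_u|\delta$ is identically 1. Hence the variables of $I_u-D$ are irrelevant in $f|\delta$, and $A^\circ\cap X_u\subseteq\delta^1\subseteq S$. It follows that $F_u(A^\circ-y)=0$, and so $F_v(A^\circ-y)=0$. By Proposition 1(a), $f(A^\circ-y)\le G_v(0,A^\circ)=0$. Thus $y$ is critical in $A^\circ$.

To prove the claim, let $W$ be the set of nodes $v_y$ that have no other such node strictly below them. We move a set $U$ of at most $t$ nodes down the tree, starting from the root. In one move we choose an unfinished node $v\in U$. If $v\in W$, we mark it *finished*. Otherwise we replace it by those of its children that have a node of $W$ at or below them. We call these the *new* children. All nodes of $U$ are used, and none is below another.

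Let $E(U)$ consist of the sets $B_u$ for $u\in U$, together with the variables of $D$ that are not inner to an unfinished node of $U$. This set has at most $3kt$ elements, and it misses $I_u$ for every unfinished $u\in U$. Say that $A$ *fits* $U$ if it agrees with $S$ on $E(U)$ and has a critical variable in $I_u$ for every $u\in U$.

The set in Step 1 fits the initial $U$. A set that fits the final $U$, in which all nodes are finished, satisfies the claim. Moreover, fitting is witnessed by a single key, so if an offered set fits, then a member of LIST fits. It therefore suffices to consider a move at $v$ from $U$ to $U'$, to assume that $A\in\mathrm{LIST}$ fits $U$, and to show that a set fitting $U'$ is offered.

Take $\gamma,\Phi,\sigma,H$ from Lemma 2, and let $\delta$ be the assignment that $S$ gives to $E(U')$. Since $E(U')-I_v\subseteq E(U)$, this assignment agrees with $A$ outside $I_v$, and so it is consistent with $\sigma$. The function $\Phi|\delta$ has value 1 on $S$. For a new child $c$, the assignment $\delta$ fixes $B_c$ and no variable of $I_c$. Since the variables of $S\cap I_c$ are critical in $S$, both $F_c|\delta$ and $\Phi|\delta$ are then nonconstant.

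We show that Step 2 produces a minterm $Q$ of $h=f|\sigma\delta$ such that
$$Q-I_v\subseteq A,\quad\text{and $Q$ meets $I_c$ for every new child $c$.}\tag{1}$$

*Case 1:* $f|\sigma=\Phi\wedge H$. Here $H(A)=1$, so Step 2a deletes every variable outside $A\cup I_v$. By Lemma 2, if $v$ is an OR gate, it has only one nonconstant child under $\gamma$. Whatever the type of $v$, every new child $c$ therefore has $(F_c|\delta)(Q)=1$. Hence $Q$ meets $I_c$.

*Case 2:* $f|\sigma=\Phi\vee H$. Here $H(A)=0$, since $A$ has a critical variable in $I_v$. If $\Phi|\delta$ is identically 1, there are no new children, and Step 2a gives $Q=\emptyset$. Otherwise $h$ is nonconstant, and the maxterm $T$ in Step 2b meets $I_v$. If $v$ is an OR gate with a new child $c$, then $T$ even meets $I_c$, and we choose $w\in T\cap I_c$. In all other cases choose any $w\in T\cap I_v$. The minterm $Q$ contains $w$, so it is a minterm of $\Phi|\delta$. If $v$ is an AND gate, $Q$ satisfies every new child $c$, and so meets $I_c$. This proves (1).

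Consider the offered set $A'=\sigma^1\cup\delta^1\cup Q$. It agrees with $\delta$, it satisfies $f(A')=1$ and $A'-I_v\subseteq A$, and all variables of $Q$ are critical in it. This takes care of the new children.

Let $u\ne v$ be a node of $U$, and let $z\in I_u$ be critical in $A$. Since $z\notin X_v$,
$$f(A'-z)\le G_v(1,A-z)=f(A-z)=0.$$
So $z$ is critical in $A'$.

Finally, suppose that the move finishes $v$ and that $Q$ misses $I_v$. We have $G_v(0,A')\le G_v(0,A)=0$, and hence $\Phi(A')=1$. But $A'\cap I_v$ is contained in the minterm $S\cap I_v$ of $\Phi$. The two sets are therefore equal, and their elements are critical in $A'$. In all cases $A'$ fits $U'$. □

There are $n^{O(kt)}$ keys, which bounds the length of LIST. Each member takes time $n^{O(kt)}$ to process. We have proved the following.

**Theorem 3:** Given a membership oracle for a function of adhesion at most $k$, and a set $Y$ of $t$ variables, one can find a minterm containing $Y$, or determine that none exists, in deterministic time $n^{O(kt)}$.

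## 5. Learning Formulas of Bounded Adhesion Using Membership Queries

By Theorem 3 with $t\le2$, and its dual, we can compute in time $n^{O(k)}$ the relevant variables of any restriction of $f$, its two graphs, and its decomposition into atoms. The learner needs two further tests.

### 5.1. Two tests

The first test decides whether two restrictions of $f$ are the same function.

**Lemma 4:** Let $g$ and $g'$ be nonconstant restrictions of $f$ with the same free variables. Suppose that $g|\delta$ and $g'|\delta$ have the same relevant variables whenever $\delta$ fixes at most $2k$ variables. Then $g=g'$. Consequently, equality of $g$ and $g'$ can be tested in time $n^{O(k)}$.

**Proof:** Substituting constants in $F$ gives formulas $L$ and $L'$ for $g$ and $g'$. They have the same tree and the same sets $B_v$ and $I_v$. By hypothesis they also have the same live pairs. We show, by induction from the leaves, that $\Phi=L_v|\gamma$ equals $\Phi'=L'_v|\gamma$ for every live pair $(v,\gamma)$. At the root this is the lemma.

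Both functions are nonconstant, so they agree if $v$ is a leaf. By duality we may assume that $v$ is an OR gate. By symmetry it suffices to show that $\Phi'(Q)=1$ for each minterm $Q$ of $\Phi$. Choose a child $c$ with $(L_c|\gamma)(Q)=1$. Then $Q\subseteq X_c$.

*Case 1:* $Q$ contains some $x\in I_c$. Let $\gamma_c$ be the assignment that $\gamma^1\cup Q$ gives to $B_c$. The variable $x$ is relevant in $L_v|\gamma\gamma_c$. By Proposition 1(c) it is relevant in $g|\gamma\gamma_c$, and hence in $g|\gamma_c$. So $(c,\gamma_c)$ is live. By induction $L'_c|\gamma_c=L_c|\gamma_c$, which gives $\Phi'(Q)=1$.

*Case 2:* $Q\subseteq B_c$. Let $\varepsilon$ set $Q$ to 1. Then $\Phi|\varepsilon$ is constant, so $g|\gamma\varepsilon$ depends on no variable of $I_v$. Since $\gamma\varepsilon$ fixes at most $2k$ variables, the same holds for $g'|\gamma\varepsilon$. By Proposition 1(c), $\Phi'|\varepsilon$ is constant. The constant is 1, because $\Phi'$ is monotone and nonconstant. □

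The second test recognizes $k$-DNF functions. Theorem 3 with $t=k+1$ would do this in time $n^{O(k^2)}$. The next lemma keeps the exponent linear.

**Lemma 5:** One can decide in time $n^{O(k)}$ whether all minterms of $f$ have size at most $k$.

**Proof:** Call a minterm *short* if it has size at most $k$, and *long* otherwise. List all minterms of size at most $4k$ by exhaustive search. If one is long, we are done. We may thus assume that
$$\text{every set $A$ with $f(A)=1$ and $|A|\le4k$ contains a short minterm.}\tag{2}$$

Put $r=k(k+1)+1$ and $d=k\cdot k!\,r^k$. For each variable $x$, run the following search, starting with $R=\emptyset$.

- If some short minterm contains $x$ and misses $R$, and $|R|<d$, choose one such minterm. Branch by adding to $R$ one of its variables other than $x$.
- If $R$ meets all short minterms containing $x$, use Theorem 3 to test whether $x$ is still relevant when $R$ is set to 0.

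Each search has at most $k^d$ leaves. A positive test shows that there is a long minterm.

Suppose that all tests are negative but a long minterm exists. Let $S$ be a long minterm of least size, so $|S|>4k$. If $x\in S$, then no set of at most $d$ variables outside $S$ meets all short minterms containing $x$. Otherwise the search would find a subset of it giving a positive test. In other words,
$$\text{if $x\in S$, $R\cap S=\emptyset$ and $|R|\le d$, some short minterm contains $x$ and misses $R$.}\tag{3}$$
Let $v$ be a lowest node with $|S-I_v|\le2k$, and put $P=S-I_v$.

We first show that $|S\cap X_c|\le2k$ for every child $c$ of $v$. This is clear if $S$ misses $I_c$, so let $x\in S\cap I_c$. By (3), some short minterm $S_0$ contains $x$ and misses $B_c-S$. Put $A=(S-I_c)\cup(S_0\cap I_c)$. Then $F_c(A)=F_c(S)=1$, so $f(A)=1$ and every variable of $S-X_c$ is critical in $A$. There are more than $k$ such variables, because $|S-I_c|>2k$. So $A$ contains a long minterm, and $|A|\ge|S|$. Hence $|S\cap I_c|\le|S_0|\le k$, as required.

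If $v$ is a leaf or an OR gate, it follows that $|S|\le4k$, a contradiction. So $v$ is an AND gate.

Fix $x\in S\cap I_v$. Repeated use of (3) gives $k!\,r^k$ short minterms containing $x$ whose parts outside $S$ are nonempty and pairwise disjoint. Apply Lemma 1 to get $r$ of them, with common intersection $K\subseteq S$. Each of them satisfies all children of $v$, since it contains $x$.

Call a child $c$ *unsatisfied* if $F_c(P\cup K)=0$. If a petal misses $B_c$, then $K$ together with the part of the petal in $I_c$ satisfies $c$. For an unsatisfied child this part is nonempty. Given at most $k+1$ children, some petal misses all their shared variables. Since a petal has at most $k$ elements, there are at most $k$ unsatisfied children. Choose a petal that misses their shared variables, and add to $P\cup K$ its parts in their inner sets. The resulting set satisfies $v$ and contains $P$, so $f$ is 1 on it. Its size is at most $3k$.

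Call a set *tame* if each of its variables outside $S$ is inner to a child of $v$. By (2), the set just constructed contains a short tame minterm. Choose a short tame minterm $S'$ with $|S'-S|$ least. Since $S'\not\subseteq S$, some $I_c$ meets $S'-S$. The set $(S'-I_c)\cup(S\cap X_c)$ satisfies $c$, so $f$ is 1 on it. It is tame, has size at most $3k$, and has fewer variables outside $S$ than $S'$ has. By (2), this contradicts the choice of $S'$. □

### 5.2. The algorithm

We call an atom *principal* if it is an atom of $F_v|\gamma$ for some live pair $(v,\gamma)$. The atoms of $f$ are principal. The algorithm lists polynomially many atoms, including all the principal ones, and tries to build a circuit for each from circuits for smaller ones. It does not know which atoms are principal, so its rules must be correct for every atom.

A restriction of $f$ is *available* if each of its atoms equals an atom for which a circuit has already been built. We can test this by Lemma 4. An available restriction has a circuit, since it is constant or a read-once formula in its atoms.

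*The OR rule.* Let $g$ be an atom with variable set $M$. For $x\in M$ and $C\subseteq M-x$, let $Z$ be the component of $x$ in the minterm graph of $g$ with $C$ deleted. Let $g_{x,C}$ be $g$ with all variables outside $C\cup Z$ set to 0. Call $x$ *good* if there is a set $C=C(x)$, with $|C|\le k$, such that $g_{x,C}|\delta$ is available for every assignment $\delta$ to $C$.

Let $g^\circ$ be $g$ with all good variables set to 0. The rule applies if all minterms of $g^\circ$ have size at most $k$, which we test by Lemma 5. It then lists these minterms and builds the circuit
$$g=g^\circ\ \vee\bigvee_{x\text{ good}}\ \bigvee_{\delta}\Big(\big(g_{x,C(x)}|\delta\big)\wedge\bigwedge_{y\in\delta^1}y\Big),\tag{4}$$
where $\delta$ ranges over the assignments to $C(x)$.

By monotonicity, the inner OR in (4) equals $g_{x,C(x)}$. So the right side is at most $g$. A minterm of $g$ containing a good variable $x$ lies in $C(x)\cup Z$, and every other minterm is a minterm of $g^\circ$. Hence (4) is an identity. The *AND rule* is the dual of the OR rule.

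**Algorithm 2:**

```
1. ATOMS := the atoms of f
2. for each γ fixing at most k variables,
       and each x relevant in f|γ do {
     S := a minterm of f|γ containing x              /Algorithm 1/
     for each σ output by Expose(γ¹ ∪ S) do
       add the atoms of f|σ to ATOMS
   }                        /ATOMS now contains every principal atom/
3. for each g ∈ ATOMS, by increasing number of variables, do
     if g is a single variable then use that variable as its circuit
     else if the OR rule or the AND rule applies then build its circuit
4. output the read-once formula for f in its atoms,
     with each atom replaced by its circuit
```

To justify the comment in Step 2, let $(v,\gamma)$ be live. Some $x\in I_v$ is relevant in $f|\gamma$, and it is critical in the corresponding set $\gamma^1\cup S$. By Lemma 2 and Proposition 2(a), all atoms of $F_v|\gamma$ are added to ATOMS.

Every circuit built in Step 3 is correct, by (4) and its dual. The next lemma shows, by induction on the number of variables, that Step 4 finds the circuits it needs.

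**Lemma 6:** Let $g$ be a principal atom with at least two variables. If circuits have been built for all principal atoms with fewer variables, then one of the two rules applies to $g$.

**Proof:** Choose a live pair $(v,\gamma)$, with $v$ as low as possible, such that $g$ is an atom of $\Phi=F_v|\gamma$. Write $g=\Phi|\tau$, where $\tau$ fixes $I_v-M$. The node $v$ is a gate, and by duality we may assume that it is an OR gate. Then each minterm of $g$ lies in $X_c$ for some child $c$.

We show that, for every child $c$, each $x\in M\cap I_c$ is good. This suffices, since each minterm of $g^\circ$ then lies in some $B_c$.

Take $C=M\cap B_c$. Then $Z\subseteq I_c$. Let $\delta$ be an assignment to $C$, and let $a$ be an atom of $g_{x,C}|\delta$. No minterm of $g$ meets both $Z$ and $M-C-Z$. So $g|\delta$ is the OR of $g_{x,C}|\delta$ and a monotone function of $M-C-Z$. It is nonconstant, because $g_{x,C}|\delta$ is nonconstant and the two agree on $\emptyset$. By Proposition 2(a), $a$ is an atom of $g|\delta$.

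Let $\tau'$ be the part of $\tau$ outside $I_c$. By Proposition 2(b), $a$ is an atom of $\Phi|\tau'\delta$. The assignment $\gamma\tau'\delta$ fixes all of $B_c$ and no variable of $I_c$. Let $\gamma_c$ be its part on $B_c$. Then $\Phi|\tau'\delta$ is the OR of $F_c|\gamma_c$ and a monotone function that does not depend on $I_c$. The variables of $a$ lie in $I_c$, so $a$ is an atom of $F_c|\gamma_c$. By Proposition 1(c), these variables are relevant in $f|\gamma\tau'\delta$, and hence in $f|\gamma_c$. Thus $(c,\gamma_c)$ is live, and $a$ is principal.

If $a$ depended on all of $M$, then $C$ would be empty and $a$ would equal $g$, contrary to the choice of $v$. So $a$ has fewer variables than $g$, and it has a circuit. Therefore $x$ is good. □

ATOMS has $n^{O(k)}$ members. For each of them, the two rules examine $n^{O(k)}$ restrictions and make $n^{O(k)}$ calls to Algorithm 1 (with $t\le2$) and to the tests of Lemmas 4 and 5. Each call takes time $n^{O(k)}$. This completes the proof of the main result.

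**Theorem 4:** For every fixed $k$, there is a deterministic algorithm that, given a membership oracle for a monotone formula of adhesion at most $k$ on $n$ variables, outputs an equivalent monotone circuit. It runs in time $n^{O(k)}$ and makes $n^{O(k)}$ queries.

## 6. Extensions and open problems

Equivalence of monotone formulas is coNP-complete in general [R]. Bounded adhesion makes it tractable, even when the two formulas have unrelated trees, and even when the formulas of small adhesion are not given.

**Theorem 5:** For fixed $k$, given two Boolean circuits that are promised to compute monotone functions of adhesion at most $k$, one can decide in polynomial time whether they are equivalent.

**Proof:** Run Algorithm 2 on each circuit, using the same ordered set of variables and answering the queries by evaluation. The output depends only on the function, and computes that function. So the circuits are equivalent exactly when the two outputs are identical. □

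A special case is the comparison of a monotone $k$-DNF with a monotone $k$-CNF, which was already known to take polynomial time [EG].

Algorithm 2 returns a circuit. We do not know whether a formula of adhesion $k$ can be recovered from it in polynomial time. Also, the lower bound of Theorem 1 uses a gate of large fan-in. For formulas of fan-in two and adhesion $k$, Theorem 2 gives a lower bound of $2^k-1$ queries, and it is open whether $2^{O(k)}n^{O(1)}$ queries suffice.

## 7. Summary

Table 1 classifies monotone computations by what each part has in common with the rest. The entry for at most $k$ shared variables and one computed bit comes from Theorems 1 and 4. The negative entries follow from Theorem 2.

| Shared variables | One computed bit (formulas) | Two computed bits |
|---|---|---|
| None | Yes ($O(n^2)$ queries) [HK, AHK] | No |
| At most $k$ | Yes ($n^{\Theta(k)}$ time and queries) | No |
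| Unbounded | No, even if read-twice [A] | No |

Table 1: Polynomial Time Exact Learnability from Membership Queries

## References

[A] Angluin, D., *Queries and Concept Learning*, Machine Learning 2 (1988), pp. 319-342.

[ABM] Abasi, H., Bshouty, N.H., and Mazzawi, H., *On Exact Learning Monotone DNF from Membership Queries*, arXiv:1405.0792 (2014).

[AHK] Angluin, D., Hellerstein, L., and Karpinski, M., *Learning Read-Once Formulas with Queries*, J. ACM 40 (1993), pp. 185-210.

[B] Bshouty, N.H., *Exact Learning from an Honest Teacher That Answers Membership Queries*, arXiv:1706.03935 (2017).

[BE] Birnbaum, Z.W., and Esary, J.D., *Modules of Coherent Binary Systems*, J. SIAM 13 (1965), pp. 444-462.

[BHH] Bshouty, N.H., Hancock, T.R., and Hellerstein, L., *Learning Boolean Read-Once Formulas over Generalized Bases*, JCSS 50 (1995), pp. 521-542.

[BHHK] Bshouty, N.H., Hancock, T.R., Hellerstein, L., and Karpinski, M., *An Algorithm to Learn Read-Once Threshold Formulas, and Transformations Between Learning Models*, Computational Complexity 4 (1994), pp. 37-61.

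[BI] Bioch, J.C., and Ibaraki, T., *Complexity of Identification and Dualization of Positive Boolean Functions*, Information and Computation 123 (1995), pp. 50-63.

[C] Curtis, H.A., *A New Approach to the Design of Switching Circuits*, Van Nostrand (1962).

[DMP] Domingo, C., Mishra, N., and Pitt, L., *Efficient Read-Restricted Monotone CNF/DNF Dualization by Learning with Membership Queries*, Machine Learning 37 (1999), pp. 89-110.

[EG] Eiter, T., and Gottlob, G., *Identifying the Minimal Transversals of a Hypergraph and Related Problems*, SIAM J. Comput. 24 (1995), pp. 1278-1304.

[ER] Erdős, P., and Rado, R., *Intersection Theorems for Systems of Sets*, J. London Math. Soc. 35 (1960), pp. 85-90.

[G] Gurvich, V.A., *On Repetition-Free Boolean Functions*, Uspekhi Mat. Nauk 32 (1977), pp. 183-184.

[HK] Hellerstein, L., and Karpinski, M., *Learning Read-Once Formulas Using Membership Queries*, Technical Report TR-89-021, International Computer Science Institute, Berkeley (1989).

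[KLNSW] Karchmer, M., Linial, N., Newman, I., Saks, M., and Wigderson, A., *Combinatorial Characterization of Read-Once Formulae*, Discrete Math. 114 (1993), pp. 275-282.

[R] Reith, S., *On the Complexity of Some Equivalence Problems for Propositional Calculi*, Proc. 28th MFCS (2003), pp. 632-641.

[RS] Raghavan, V., and Schach, S.R., *Learning Switch Configurations*, Proc. 3rd COLT (1990), pp. 38-51.

[V] Valiant, L.G., *A Theory of the Learnable*, Communications of the ACM 27 (1984), pp. 1134-1142.
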